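# On Telling Noise from Novelty in Continual Meta-Learning: An Exact Stability-Plasticity Law and Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Continual Meta-Learning (CML) in which the meta learner sees the model returned for each task and nothing else. That model may have moved because the task is new or because its gradients are noisy, and the two causes call for opposite responses. We determine the cost of this ambiguity for $m$-step SGD on convex tasks. Let $R(L,V)/\sqrt m$ be the limiting worst-case average excess risk when gradients are bounded by $L$ and task optima have spread $V$. The value $R=LV$ is attainable at any single pair $(L,V)$. What is attainable at many pairs *simultaneously* is governed by one law: $\mathbb E R\ge \mathbb E[V]\sqrt{\mathbb E[L^2]}$ for every prior on two pairs. The law is always sufficient, and an algorithm storing one model and one scalar attains it in static and shifting environments. For noise levels within a factor $\sqrt m$, it is exactly necessary when the noisier environments are the less diverse ones, and necessary up to a factor $1.1$ otherwise. Consequently, a meta learner that is stable at every noise level has no better worst-case guarantee than never adapting. Revealing one more scalar per task removes the dilemma.

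## 1 Introduction

A continual learner should keep its prior when successive tasks agree (stability) and leave it quickly when they differ (plasticity). Chen et al. [1] formalize this goal through the Average Excess Risk (AER) of a task sequence. Their algorithm, DCML, tunes the initialization and learning rate of a base learner. By design, its meta learner never touches task data. It receives the base learner's output and raises the learning rate when that output lies far from the initialization.

This signal is ambiguous. A distant output can indicate a distant task optimum, which calls for a larger learning rate. It can also be accumulated gradient noise, which calls for a smaller one. The analysis in [1] assumes a known gradient bound and measures task similarity on the algorithm's own outputs, so the ambiguity does not appear in its bounds. We ask *(1) whether a meta learner with unlimited tasks can separate the two causes by experimenting with its meta-parameters, and (2) if it cannot, exactly which compromises are possible.*

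The first answer is no, and the second is a single inequality. Our contributions are the following.

**An exact trade-off law** Theorem 5.1 describes which AER guarantees can hold simultaneously across environments. Its lower bound covers every randomized meta learner, with any amount of memory, on i.i.d. tasks. It gives the stability-plasticity frontier in closed form, with exact constants at finite sample size $m$.

**An algorithm attaining the law** Algo. 1 attains every guarantee that the law permits. It needs neither quadratic growth nor change detection, and its bound involves the spread of the true task optima.

**Understanding the DCML update** Theorem 6.1 computes the exact worst-case risk of the gradient update at the core of DCML, including when its assumed noise level is wrong. No output-only meta learner that is optimal at the assumed level is more robust. The same update escapes the law once it is told the mean squared gradient norm of each task.

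## 2 Related work

**Meta-learning from outputs** Reptile [2] moves the initialization toward the last iterate. Khodak et al. [3, 4] bound the task-averaged regret by the spread of the task optima. They use the optima as feedback, or iterates under quadratic growth. Their step sizes rely on a known Lipschitz constant or on observed gradients, and their lower bound [3] concerns one class with known parameters. Denevi et al. [5] deploy the average iterate and feed back the last one, which is the protocol we adopt. They need no growth condition, but tune the regularization using $L$ and $V$. The method of [6] removes the need for $V$ and still takes $L$ as input. To our knowledge, no earlier work determines which guarantees output feedback can provide simultaneously.

**Price of adaptivity** The closest lower bounds are due to Carmon and Hinder [7]; see also [8]. They treat one task with unknown gradient bound and unknown distance to the optimum. Their polynomial lower bound hides a large gradient in a rare sample, which enough repetitions would expose. When gradients are visible and their almost-sure bound is known within a factor $\sqrt m$, the price is only logarithmic [7, 9]. In that same range we find a polynomial price, which survives infinitely many tasks. Limits of multitask adaptation in classification are studied in [10], and exact frontiers of simultaneous guarantees for expert advice in [11].

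**Theory on the stability-plasticity dilemma** Raghavan and Balaprakash [12] establish a balance point in a two-player game. An exact frontier for a regularized method on conflicting quadratics appears in [13]. Our frontier is a limit on all meta learners with a given feedback. The underlying confusion is familiar: group means alone do not separate within-group from between-group variance, and stochasticity and volatility push a learning rate in opposite directions [14].

**Techniques** We use max-of-affine hard functions [15], online gradient descent [16], and moving averages as calibrated forecasts [17]. Setting a step size from observed displacement also has precedents [18, 19]. Our main new ingredient is a pair of environments that produce identical outputs and both make the SGD risk bound tight.

## 3 Problem setup

Models lie in the sequence space $\ell^2$, so guarantees are dimension-free. All upper bounds hold unchanged in $\mathbb R^d$. A task $\mu$ is a distribution over convex losses $\ell(\cdot,z)$, each with a fixed measurable choice of subgradient. Its risk $\mathcal L_\mu(w)=\mathbb E_{Z\sim\mu}\ell(w,Z)$ has a minimizer $w^*_\mu$. At time $t$, a task $\mu_t$ is drawn from an environment $\tau_t$, independently of the past, and supplies $m\ge4$ i.i.d. examples $Z_{t,1},\dots,Z_{t,m}$. We write $w_t^*=w^*_{\mu_t}$.

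### 3.1 Base learner

The meta-parameter is $u_t=(\beta_t,\phi_t)$. Here $\beta_t>0$, and $\phi_t$ lies in the closed ball $\mathcal W$ of diameter $D$ around the origin. With learning rate $\eta_t=\beta_t/\sqrt m$, SGD computes

$$w_t^1=\phi_t,\qquad w_t^{i+1}=w_t^i-\eta_tg_t^i,\qquad g_t^i\in\partial\ell(w_t^i,Z_{t,i}),\quad i\in[m].$$

It deploys $\bar w_t=\frac1m\sum_{i=1}^mw_t^i$ on the task and returns $w_t=w_t^{m+1}$. Define the normalized displacement and the gradient energy by

$$h_t=\frac{\phi_t-w_t}{\beta_t}=\frac1{\sqrt m}\sum_{i=1}^mg_t^i,\qquad Q_t=\frac1m\sum_{i=1}^m\|g_t^i\|^2 .$$

The next bound is the usual SGD analysis with its negative term retained. All proofs are in the appendix.

**Lemma 3.1.** *For every $t$,*

$$\sqrt m\;\mathbb E\big[\mathcal L_{\mu_t}(\bar w_t)-\mathcal L_{\mu_t}(w_t^*)\big]\le\mathbb E\Big[\langle h_t,\phi_t-w_t^*\rangle+\frac{\beta_t}2\big(Q_t-\|h_t\|^2\big)\Big].$$

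### 3.2 Meta learner

A meta learner $\mathcal M$ is **output-only** if $u_t$ is a measurable function of $w_1,\dots,w_{t-1}$ and a random seed. It may depend on $T,m,D$, and its memory and computation are unrestricted.

The environment is **static** if $\tau_t=\tau$ for all $t$. It is **shifting** if time splits into $N$ slots of lengths $M_1,\dots,M_N$, with a fixed environment in each slot.

### 3.3 Continual Meta-Learning objective

As in [1], performance is measured by

$$\mathrm{AER}^T=\frac1T\sum_{t=1}^T\mathbb E\big[\mathcal L_{\mu_t}(\bar w_t)-\mathcal L_{\mu_t}(w_t^*)\big].$$

**Definition 3.2.** An environment $\tau$ has *type* $(L,V)$ if its losses are $L$-Lipschitz and $\mathbb E_{\mu\sim\tau}\|w_\mu^*-\psi\|^2\le V^2$ for some choice of minimizers and some center $\psi\in\mathcal W$. The *risk profile* of $\mathcal M$ is

$$\mathcal R_{\mathcal M}(L,V)=\sqrt m\,\limsup_{T\to\infty}\ \sup_{\text{static }\tau\text{ of type }(L,V)}\mathrm{AER}^T .$$

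We call $L$ the noise level and $V$ the spread. As $V\to0$, the tasks share a solution, so the profile measures the damage that adaptation does to a good prior. We call $\mathcal M$ *stable at level $L$* if $\lim_{V\downarrow0}\mathcal R_{\mathcal M}(L,V)=0$. At larger $V$, the profile measures plasticity. The classical construction of [15] gives the benchmark.

**Lemma 3.3.** *Whatever information $\mathcal M$ has about past tasks, $\mathcal R_{\mathcal M}(L,V)\ge LV$.*

## 4 Balancing noise and novelty

### 4.1 An illustrative example

Run SGD from the origin on $\sigma(V-s)_++c|y|$, with $m$ even and subgradient $c$ at $y=0$. The coordinate $s$ advances toward $V$. The coordinate $y$ alternates between $0$ and $-\eta c$ and finishes where it started. The output is therefore the same for every $c$, although the oscillation costs the deployed model $\eta c^2/2$.

Our lower bound strengthens this effect. A hidden excursion can raise the loss enough to keep $s$ advancing long after it has passed a minimizer. One output then has two explanations: useful progress on a quiet and novel task, or harmful drift on a noisy and familiar one.

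### 4.2 Tracking algorithm

A *family* is a set of types $\mathcal K\subset[L_-,L_+]\times[V_-,V_+]$, where all four bounds are positive and finite. Two types are *opposed* if they can be labeled so that $L_0\le L_1$ and $V_0\ge V_1$. This is the configuration of the example.

**Definition 4.1.** A function $R$ *obeys the law* on $\mathcal K$ if, for every distribution $\pi$ supported on at most two types of $\mathcal K$,

$$\mathbb E_\pi\big[R(L,V)\big]\ \ge\ \mathbb E_\pi[V]\,\sqrt{\mathbb E_\pi[L^2]}.\tag{$\star$}$$

Suppose the initialization is at the center and the displacement has norm $x$. Lemma 3.1 then bounds the normalized risk by

$$E_{L,V}(\beta,x)=Vx+\frac\beta2\,(L^2-x^2).$$

The law says that every displacement admits a learning rate acceptable to all types at once.

**Lemma 4.2.** *If $R$ obeys the law on $\mathcal K$, there is a response function $b:[0,\infty)\to[V_-/L_+,\,V_+/L_-]$ such that $E_{L,V}(b(x),x)\le R(L,V)$ for all $x\ge0$ and $(L,V)\in\mathcal K$. Moreover, $(\star)$ then holds for every finitely supported $\pi$.*

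The displacement is observed only after $\beta_t$ is chosen, and it depends on that choice. Algo. 1 responds to a running forecast of its square.

---

**Algorithm 1** Displacement-tracking CML

**Input:** response function $b$, meta learning rate $\gamma\in(0,\frac12]$.

Set $\underline\nu=\frac12(L_-V_-/V_+)^2$, $\nu_1=\underline\nu$ and $\phi_1=0$. Let $\tilde b$ linearly interpolate $\nu\mapsto b(\sqrt\nu)$ on the grid $\underline\nu+\sqrt\gamma\,\{0,1,2,\dots\}$.

**For** $t=1,\dots,T$:

1. Run the base learner with $\beta_t=\tilde b(\nu_t)$ and $\phi_t$, and compute $h_t$ from its output.
2. Update $\phi_{t+1}=\Pi_{\mathcal W}(\phi_t-\gamma h_t)$.
3. Update $\nu_{t+1}=\max\{\underline\nu,\ (1-\gamma)\nu_t+\gamma\|h_t\|^2\}$.

---

## 5 Main theorem

**Theorem 5.1.** *Let $\mathcal K$ be a family.*

*(a) Suppose $R$ obeys the law on $\mathcal K$. In every static or shifting environment with slot types $(L_n,V_n)\in\mathcal K$, Algo. 1 satisfies*

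$$\sqrt m\,\mathrm{AER}^T\le\underbrace{\frac1T\sum_{n=1}^NM_nR(L_n,V_n)}_{\text{prescribed trade-off}}+\underbrace{C\sqrt\gamma}_{\text{forecasting}}+\underbrace{\frac{CN}{\gamma T}}_{\text{environment shift}},$$

*where $C$ depends only on $m,D,L_\pm,V_\pm$. With $\gamma=\frac12T^{-2/3}$, its profile is at most $R$ on $\mathcal K$.*

*(b) Suppose $L_+\le\sqrt mL_-$. For every output-only $\mathcal M$, the profile $\mathcal R_{\mathcal M}$ satisfies $(\star)$ on every opposed pair in $\mathcal K$, and $1.1\,\mathcal R_{\mathcal M}$ obeys the law on all of $\mathcal K$.*

*(c) Suppose $L_+\le\sqrt mL_-$. If $\mathcal M$ receives the deployed models $\bar w_t$ as well as $w_t$, then $3\mathcal R_{\mathcal M}$ obeys the law on $\mathcal K$.*

In this range of noise levels, on a family of pairwise opposed types, **a guarantee $R$ is attainable from outputs if and only if it obeys the law**. On any other family in this range, every output-only meta learner is matched within 10%, at all types simultaneously, by an instance of Algo. 1. Part (c) covers feedback of the average iterate, the variant analyzed in [1].

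**Important factors for the trade-off** A meta learner that knew the type would pay $\mathbb E_\pi[LV]$. An output-only one pays $\mathbb E_\pi[V]\sqrt{\mathbb E_\pi[L^2]}$, which depends only on the two marginals of $\pi$. It gains nothing from the fact that the diverse environments are the quiet ones.

**Corollary 5.2** (Frontier). *Let $L_0\le L_1\le\sqrt mL_0$ and $V_0\ge V_1>0$. The Pareto-optimal pairs $(\mathcal R_{\mathcal M}(L_0,V_0),\mathcal R_{\mathcal M}(L_1,V_1))$ over output-only $\mathcal M$ are exactly*

$$\big(E_{L_0,V_0}(\beta_p,x_p),\ E_{L_1,V_1}(\beta_p,x_p)\big),\qquad p\in[0,1],$$

*where $x_p=\sqrt{(1-p)L_0^2+pL_1^2}$ and $\beta_p=((1-p)V_0+pV_1)/x_p$.*

For example, take $m=100$, $(L_0,V_0)=(1,1)$, $L_1=10$ and $V_1\to0$. The separate optima are $1$ and $0$, while the frontier passes through the following points.

| $x_p$ | 1 | 2 | 4 | 6 | 8 | 10 |
|---|---|---|---|---|---|---|
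| Risk on quiet, diverse tasks | 1 | 1.27 | 2.41 | 4.11 | 6.57 | 10 |
| Risk on noisy, similar tasks | 49.5 | 23.27 | 8.91 | 3.45 | 0.82 | 0 |

**Corollary 5.3** (Stability costs plasticity). *If an output-only $\mathcal M$ is stable at level $\bar L$, then $\mathcal R_{\mathcal M}(L,V)\ge\bar LV$ for all $V>0$ and $\bar L/\sqrt m\le L\le\bar L$. If it is stable at every level, its limiting worst-case AER on every type $(L,V)$ is at least $LV$.*

The last bound has no factor $1/\sqrt m$. It is the guarantee obtained by deploying the center $\psi$ and ignoring the task's examples.

**Corollary 5.4** (Price of adaptivity). *Let $\mathcal K=[L_-,\Lambda L_-]\times[V_-,KV_-]$, with $1\le\Lambda\le\sqrt m$ and $K\ge1$. Over output-only meta learners,*

$$\min_{\mathcal M}\sup_{(L,V)\in\mathcal K}\frac{\mathcal R_{\mathcal M}(L,V)}{LV}=\max_{p\in[0,1]}\frac{\big((1-p)K+p\big)\sqrt{1-p+p\Lambda^2}}{(1-p)K+p\Lambda}.$$

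*This value lies between $\sqrt{\Lambda\min(\Lambda,K)/8}$ and $\sqrt{\Lambda\min(\Lambda,K)}$.*

## 6 Results on specific learners

### 6.1 The DCML update

We isolate the core of DCML by dropping the additive constants in its cost, making the learning rate proportional to $\beta$, and keeping the meta learning rate constant. What remains is

$$f_t(\beta,\phi)=\frac{\hat L^2\beta}2+\frac{\|\phi-w_t\|^2}{2\beta},\qquad u_{t+1}=\Pi_{\mathcal U}\big(u_t-\gamma\nabla f_t(u_t)\big).\tag{1}$$

Here $\hat L$ is the assumed noise level, $\gamma=1/\sqrt T$, and $\mathcal U=[\gamma B,B]\times\mathcal W$ for a fixed cap $B$. The output $w_t$ is held fixed in the gradient.

**Theorem 6.1.** *(a) For $0<V\le B\hat L$ and $\hat L/\sqrt m\le L\le\sqrt m\hat L$, update (1) has profile exactly*

$$\hat LV+\frac B2\,(L^2-\hat L^2)_+ .\tag{2}$$

*(b) Suppose an output-only $\mathcal M$ has $\mathcal R_{\mathcal M}(\hat L,V)=\hat LV$ for all $0<V\le B\hat L$. Then its profile is at least (2) throughout the range in (a).*

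*(c) If $\hat L^2$ is replaced by $Q_t$ in $f_t$, the profile equals $LV$ for all $L>0$ and $0<V\le BL$.*

**Two failure modes** Overestimating the noise multiplies the optimal risk by $\hat L/L$. Underestimating it adds a term proportional to the cap $B$, even as $V\to0$. By (b), neither failure can be reduced using outputs alone without losing optimality at $\hat L$.

**The missing information** Normalizing by observed gradients is an established practice [4]. Part (c) shows that this one scalar closes the entire gap between $(\star)$ and the benchmark $LV$.

### 6.2 Batch base learners

Regularized loss minimization, the Gibbs algorithm and full-batch gradient descent, all considered in [1], use a sample only through its empirical risk. Corollary 5.3 persists for them up to a constant, and here the obstruction is ordinary sampling noise.

**Theorem 6.2.** *Suppose the model deployed at time $t$ is any randomized function of the empirical risk functions of tasks $1,\dots,t$. Define its profile $\mathcal R$ as before. Then, for all $\bar L,V>0$,*

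$$\mathcal R(\bar L,0)+\mathcal R(\bar L/\sqrt m,\,V)\ge\bar LV/4 .$$

## 7 Conclusion

For meta learners that see only the outputs of SGD, the stability-plasticity dilemma is a limit of information that more tasks, memory or computation cannot overcome. The inequality $(\star)$ describes this limit, a simple tracking rule attains it, and the gradient energy removes it. Appendix D lists the cases left open.

# Appendix

## A Preliminaries and Missing Proofs in Sections 3 and 4

We use the online gradient descent bound [16]. Let $u_{t+1}=\Pi_{\mathcal U}(u_t-\gamma g_t)$ on a closed convex set $\mathcal U$. For every time interval $I$ and every $u\in\mathcal U$,

$$\sum_{t\in I}\langle g_t,u_t-u\rangle\le\frac{\operatorname{diam}(\mathcal U)^2}{2\gamma}+\frac\gamma2\sum_{t\in I}\|g_t\|^2.\tag{3}$$

### A.1 Proof of Lemma 3.1

Drop the index $t$. Given the task, $Z_i$ is independent of $w^i$. Convexity therefore bounds the expected excess risk by $\frac1m\mathbb E\sum_i\langle g^i,w^i-w^*\rangle$. Substituting $w^i=\phi-\eta\sum_{j<i}g^j$ gives

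$$\sum_i\langle g^i,w^i-w^*\rangle=\Big\langle\sum_ig^i,\phi-w^*\Big\rangle+\frac\eta2\Big(\sum_i\|g^i\|^2-\Big\|\sum_ig^i\Big\|^2\Big).$$

Divide by $\sqrt m$ and use $\eta=\beta/\sqrt m$. ∎

### A.2 Proof of Lemma 3.3

Take $d$ disjoint blocks of $m$ coordinates. A task picks a block $k$ uniformly and has the deterministic loss $L\max_{i\le m}(V/\sqrt m-w_{k,i})_+$. Choose each subgradient to be supported on at most one coordinate. This loss vanishes at a point of norm $V$, so the environment has type $(L,V)$.

The first $m-1$ steps leave some coordinate of the block unchanged. Hence the excess risk of $\bar w_t$ is at least $L(V/\sqrt m-\|\phi_t^{(k)}\|)$, where $\phi_t^{(k)}$ is the restriction to block $k$. Since $k$ is independent of $\phi_t$, we have $\mathbb E\|\phi_t^{(k)}\|\le D/\sqrt d$. Let $d\to\infty$. ∎

### A.3 Proof of Lemma 4.2

Types with $R=\infty$ impose no constraint and can be discarded. Fix $x$ and let $\mathcal B=[V_-/L_+,V_+/L_-]$. For each type, the set $\{\beta\in\mathcal B:E_{L,V}(\beta,x)\le R(L,V)\}$ is a compact interval. It suffices to show that any two of these intervals, possibly identical, intersect.

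Suppose two do not. The function $\mathbb E_\pi[E_{L,V}(\beta,x)-R]$ is affine in $\beta$ and in $\pi$. By the minimax theorem, some $\pi$ on these two types makes it positive for all $\beta\in\mathcal B$. However, $\beta=\mathbb E_\pi V/\sqrt{\mathbb E_\pi L^2}$ lies in $\mathcal B$, and completing the square in $x$ gives

$$\mathbb E_\pi E_{L,V}(\beta,x)\le\frac{(\mathbb E_\pi V)^2}{2\beta}+\frac\beta2\mathbb E_\pi L^2=\mathbb E_\pi V\sqrt{\mathbb E_\pi L^2}\le\mathbb E_\pi R.$$

This is a contradiction. Let $b(x)$ be any point common to all the intervals.

For the last claim, average $E_{L,V}(b(x),x)\le R(L,V)$ under $\pi$ at $x=\sqrt{\mathbb E_\pi L^2}$. ∎

## B Missing Proofs in Section 5

### B.1 Upper bound (Proof of Theorem 5.1(a))

Fix a slot of length $M$, type $(L,V)$ and center $\psi$. The constant $C$ may change between lines. Put $Y=mL_+^2$. Then $\|h_t\|^2\le Y$, $\nu_t\in[\underline\nu,Y]$ and $|\nu_{t+1}-\nu_t|\le\gamma Y$.

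Young's inequality gives

$$\langle h_t,\psi-w_t^*\rangle\le\frac{V}{2\sqrt{\nu_t}}\|h_t\|^2+\frac{\sqrt{\nu_t}}{2V}\|\psi-w_t^*\|^2 .$$

The forecast $\nu_t$ is fixed before $\mu_t$ is drawn, so the last term has conditional mean at most $V\sqrt{\nu_t}/2$. Define $\Gamma(\nu)=\frac12\big(V/\sqrt\nu-\tilde b(\nu)\big)$. By Lemma 3.1 and $Q_t\le L^2$, the excess risk of task $t$, multiplied by $\sqrt m$, is at most

$$\mathbb E\Big[\langle h_t,\phi_t-\psi\rangle+E_{L,V}\big(\tilde b(\nu_t),\sqrt{\nu_t}\big)+\Gamma(\nu_t)\big(\|h_t\|^2-\nu_t\big)\Big].$$

We bound the three terms on every sample path.

*First term.* By (3), its sum over the slot is at most $D^2/(2\gamma)+\gamma MY/2$.

*Second term.* The map $(\beta,\nu)\mapsto E_{L,V}(\beta,\sqrt\nu)$ is affine in $\beta$ and $C$-Lipschitz in $\nu$ on $\mathcal B\times[\underline\nu,\infty)$. The value $\tilde b(\nu_t)$ is a convex combination of the responses at two grid points within $\sqrt\gamma$ of $\nu_t$. By Lemma 4.2, this term is at most $R(L,V)+C\sqrt\gamma$.

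*Third term.* We claim that

$$\gamma\,\Gamma(\nu_t)(\|h_t\|^2-\nu_t)\le\Gamma(\nu_t)(\nu_{t+1}-\nu_t).$$

This is an equality unless the floor in step 3 is active. In that case $\nu_t\le\underline\nu/(1-\gamma)\le2\underline\nu$, so $V/\sqrt{\nu_t}\ge V_+/L_-$ and $\Gamma(\nu_t)\ge0$. The claim follows because the floor only increases $\nu_{t+1}$.

On $[\underline\nu,Y]$, the function $\Gamma$ is bounded by $C$ and is $(C/\sqrt\gamma)$-Lipschitz. Its primitive $\Phi(\nu)=\int_{\underline\nu}^\nu\Gamma$ is bounded by $C$ and satisfies

$$\Gamma(\nu_t)(\nu_{t+1}-\nu_t)\le\Phi(\nu_{t+1})-\Phi(\nu_t)+C\gamma^{3/2}.$$

After telescoping, the third term sums to at most $C/\gamma+CM\sqrt\gamma$.

The slot thus contributes at most $MR(L,V)+CM\sqrt\gamma+C/\gamma$. Summing over slots proves (a). ∎

### B.2 A reference environment

Fix the meta learner, the horizon $T$, a slope $\sigma>0$ and a radius $V_0>0$. Write $s_k=\langle w,e_k\rangle$. The reference environment draws $k$ uniformly from $[d]$ and presents the deterministic loss

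$$F_k(w)=\sigma(V_0-s_k)_+ .$$

Its subgradient $F_k'(w)$ is $-\sigma e_k$ if $s_k<V_0$ and $0$ otherwise. Let $k_t$ be the index drawn at time $t$.

**Lemma B.1.** *For every $\delta\in(0,1)$ there are $d$ and $\underline\eta>0$ with the following property. For every $\zeta>0$, there is a set $J$ of $m$ coordinates outside $[d]$ such that, with probability at least $1-\delta$, the run on the reference environment satisfies*

$$|\langle\phi_t,e_{k_t}\rangle|\le\delta,\qquad\eta_t\ge\underline\eta,\qquad\|\phi_t|_J\|\le\zeta\qquad\text{for all }t\le T.\tag{4}$$

*Proof.* At most $D^2/\delta^2$ coordinates of $\phi_t$ exceed $\delta$ in absolute value, and $k_t$ is independent of $\phi_t$. For $d\ge3TD^2/\delta^3$, the first condition fails with probability at most $\delta/3$.

Fix such a $d$, which fixes the law of the run. Almost surely $\min_t\eta_t>0$. Also, for $J=\{j+1,\dots,j+m\}$, we have $\max_t\|\phi_t|_J\|\to0$ almost surely as $j\to\infty$. Each remaining condition can therefore be made to fail with probability at most $\delta/3$. ∎

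We write $y=w|_J$ for these hidden coordinates. Suppose that, under the conditions in (4), SGD on another loss $\tilde F_k$ produces the same feedback as on $F_k$. Run both environments with the same indices $k_t$ and the same seed. By induction on $t$, the two runs use the same meta-parameters on the event (4). Outside this event, we use only that excess risks are nonnegative.

### B.3 Exact lower bound (Proof of Theorem 5.1(b), opposed pairs)

Let $L_0\le L_1\le\sqrt mL_0$ and $V_0\ge V_1>0$. Give the second type weight $p\in(0,1)$; the endpoints follow from Lemma 3.3. Set

$$x=\sqrt{(1-p)L_0^2+pL_1^2},\qquad\sigma=x/\sqrt m,\qquad c_j=\sqrt{L_j^2-\sigma^2}\quad(j=0,1).$$

We have $x<\sqrt mL_0$, so $c_1\ge c_0>0$. Apply Lemma B.1 with $\delta<\min\{1,\sigma V_1/(2L_1)\}$ and $\zeta=\min\{\delta,\underline\eta c_0/2\}$.

**The two environments.** Let $v_1,\dots,v_m\in\mathbb R^J$ be unit vectors with pairwise inner products $-1/(m-1)$. They sum to zero, so $H(y)=\max_l\langle v_l,y\rangle$ is nonnegative. Environment $j$ draws $k$ uniformly from $[d]$ and presents the loss $(G_k^j)_+$, where

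$$G_k^j(w)=F_k(w)+c_jH(y)-\sigma(V_0-V_j).$$

Where $G_k^j\ge0$, use the subgradient $F_k'(w)+c_jv_l$, with $l$ the least maximizer in $H$. Elsewhere use $0$.

This loss is convex and has Lipschitz constant at most $\sqrt{\sigma^2+c_j^2}=L_j$. It vanishes at $V_je_k$. Environment $j$ therefore has type $(L_j,V_j)$, with center $0$.

**The outputs coincide.** Consider one task under (4), and drop the index $t$. We show by induction that every step uses a subgradient $F_k'(w^i)+c_jv_l$ whose index $l$ has not been used before.

Suppose the first $i-1$ steps have this form and use the index set $I$. Then

$$\langle v_l,y^i\rangle=\langle v_l,y^1\rangle+\eta c_j\frac{i-1}{m-1}-\eta c_j\frac m{m-1}\mathbf 1\{l\in I\}.$$

Since $2\|y^1\|\le\eta c_j$, every maximizer lies outside $I$.

For $l\notin I$, define the affine function

$$A_l(w)=\sigma(V_j-s_k)+c_j\langle v_l,y\rangle\le G_k^j(w).$$

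We have $s_k^i\le\delta+\eta\sigma(i-1)$, $\sigma+c_j\le2L_1$ and $c_j^2-(m-1)\sigma^2=L_j^2-x^2$. Hence

$$A_l(w^i)\ge\sigma V_j-2L_1\delta+\eta\,\frac{i-1}{m-1}\,(L_j^2-x^2).\tag{5}$$

For $j=1$, the right side is positive because $L_1\ge x$ and $2L_1\delta<\sigma V_1$. For $j=0$, the function $G_k^0$ is nonnegative everywhere. In both cases $G_k^j(w^i)\ge0$, which completes the induction.

After $m$ steps, every $v_l$ has been used once, so $y^{m+1}=y^1$. The coordinate $s_k$ follows the same recursion as under $F_k$. Both environments thus return exactly the reference output.

**The risks.** Let $l$ be the index used at the last step. Then (5) holds for this $l$ at every $i\le m$. Averaging over $i$ gives

$$\sqrt m\,\big(G_k^j(\bar w)\big)_+\ge\sqrt m\,A_l(\bar w)\ge xV_j+\frac\beta2(L_j^2-x^2)-2\sqrt mL_1\delta .$$

On the event (4), both runs use the same $\beta_t$. Weighting them by $1-p$ and $p$ cancels the term in $\beta_t$, by the choice of $x$. Writing $\mathrm{AER}_j^T$ for the AER in environment $j$, we obtain

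$$\sqrt m\,\big[(1-p)\mathrm{AER}_0^T+p\,\mathrm{AER}_1^T\big]\ge(1-\delta)\Big[x\big((1-p)V_0+pV_1\big)-2\sqrt mL_1\delta\Big].$$

Bound each AER by the supremum over its type. Letting $\delta\to0$ and then $T\to\infty$ proves $(\star)$. ∎

### B.4 Remaining pairs (Proof of Theorem 5.1(b), factor 1.1)

A pair that is not opposed can be labeled so that $L_0<L_1$ and $V_0<V_1$. Write

$$x_q=\sqrt{(1-q)L_0^2+qL_1^2},\qquad A(q)=(1-q)\mathcal R_{\mathcal M}(L_0,V_0)+q\,\mathcal R_{\mathcal M}(L_1,V_1).$$

The types $(L_0,V_0)$ and $(L_1,V_0)$ are opposed, and profiles are nondecreasing in $V$. Section B.3 therefore gives $A(q)\ge V_0x_q$ for all $q$. Lemma 3.3 gives $A(1)\ge L_1V_1$.

Fix $p\in(0,1)$. Set $\kappa=1.1$, $\rho=x_p/L_1\in[\sqrt p,1]$ and $\lambda=p\rho/\kappa$. Define $q\in[0,1]$ by $p=(1-\lambda)q+\lambda$. Then $(1-\lambda)x_q^2=L_1^2(\rho^2-\lambda)$. Since $A$ is affine,

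$$\kappa A(p)\ge\kappa(1-\lambda)V_0x_q+\kappa\lambda L_1V_1=x_p\Big[V_0\sqrt{(\kappa-p\rho)(\kappa-p/\rho)}+pV_1\Big].$$

It remains to check that $(\kappa-p\rho)(\kappa-p/\rho)\ge(1-p)^2$. Put $a=\sqrt p$. Since $\rho+1/\rho\le a+1/a$, the difference between the two sides is at least

$$\kappa^2-\kappa(a+a^3)-1+2a^2=\frac1{100}+\frac{(1-a)(11a^2-9a+2)}{10}.$$

This is positive, because the quadratic has discriminant $-7$. ∎

### B.5 Visible deployed models (Proof of Theorem 5.1(c))

Label any two types so that $L_0\le L_1$. Give the second weight $p\in(0,1)$, and write $A=\mathbb E_\pi\mathcal R_{\mathcal M}$. We will show that

$$(1-p)\sqrt p\,L_1V_0\le2A.\tag{6}$$

This suffices. Indeed, $\sqrt{\mathbb E_\pi L^2}\le\min\{L_1,L_0+\sqrt pL_1\}$, so Lemma 3.3 and (6) give

$$\mathbb E_\pi V\sqrt{\mathbb E_\pi L^2}\le(1-p)L_0V_0+pL_1V_1+(1-p)\sqrt p\,L_1V_0\le3A.$$

If $p<1/(4m)$, then $\sqrt pL_1\le L_0/2$, and (6) follows from Lemma 3.3. Assume from now on that $p\ge1/(4m)$. Set

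$$c=L_1/2,\qquad\sigma=c\sqrt{p/m},\qquad\theta=(1-p)/p .$$

Since $\sigma\le L_0$, the reference environment has type $(L_0,V_0)$. Choose $0<r<\min\{1,V_0,V_1\}$ and apply Lemma B.1 with $\delta=r/2$. Take $\xi=\min\{\underline\eta c^2/4,\ \sigma r/8\}$ and $\zeta=\xi/(4c)$.

**The second environment.** Let $q_2,\dots,q_m\in\mathbb R^J$ have norm $c$ and pairwise inner products $-c^2/(m-2)$, so that they sum to zero. Put $q_1=q_{m+1}=0$ and $v_i=q_i-q_{i+1}$. Since $m\ge4$, we have $\|v_i\|^2\le3c^2$. Define

$$H(y)=\max_{i\le m}\big(\langle v_i,y\rangle-\xi\,\mathbf 1\{i\ge2\}\big),$$

$$\tilde F_k(w)=\max\big\{0,\ \ \theta\sigma(s_k-r),\ \ F_k(w)-\sigma(V_0-r)+H(y)\big\}.$$

Use the subgradient of a maximizing piece, with $F_k'$ as before. The loss $\tilde F_k$ is convex and vanishes at $re_k$. It is $L_1$-Lipschitz, since $\theta\sigma\le c/\sqrt{pm}\le2c$ and $\sigma^2+3c^2\le4c^2$. With $k$ uniform, these losses form an environment of type $(L_1,V_1)$.

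**Both outputs coincide.** Under (4), we show by induction that $y^i=y^1+\eta q_i$ and that step $i$ uses $F_k'(w^i)+v_i$.

For all $l$, we have $|\langle v_l,y^1\rangle|<\xi/2$. At $i=1$, the offsets therefore make index $1$ the unique maximizer in $H$. For $2\le i\le m$, we have $\langle v_i,q_i\rangle\ge c^2$ and $\langle v_l,q_i\rangle\le c^2/2$ for $l\ne i$. Since $\eta c^2\ge4\xi$, index $i$ is again the unique maximizer. In both cases,

$$H(y^i)\ge\eta c^2\,\mathbf 1\{i\ge2\}-2\xi .$$

Now use $s_k^i\le r/2+\eta\sigma(i-1)$ and $c^2=(1+\theta)m\sigma^2$. The third piece of $\tilde F_k(w^i)$ is at least

$$\sigma r/2-2\xi+\eta c^2\,\mathbf 1\{i\ge2\}-\eta\sigma^2(i-1)>\theta\eta\sigma^2(i-1).$$

The right side bounds the other two pieces. Hence step $i$ uses $F_k'(w^i)+v_i$, and $y^{i+1}=y^1+\eta q_{i+1}$.

It follows that $y^{m+1}=\bar y=y^1$. Both $w_t$ and $\bar w_t$ agree with the reference run.

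**The risks.** Since $p\theta=1-p$, every $w$ satisfies

$$(1-p)F_k(w)+p\tilde F_k(w)\ge(1-p)\sigma(V_0-r).$$

Apply this to the common deployed model on the event (4). Multiply by $\sqrt m$, take suprema over the two types, and let $r\to0$ and then $T\to\infty$. This proves (6). ∎

### B.6 Proofs of the corollaries

*Proof of Corollary 5.2.* Let $g(p)=((1-p)V_0+pV_1)\,x_p$. It is the product of a positive nonincreasing affine function and a nondecreasing concave function, so it is concave. By Theorem 5.1, a pair of guarantees $(R_0,R_1)$ is attainable exactly when the line $(1-p)R_0+pR_1$ lies above $g$ on $[0,1]$. The minimal such lines are the tangents to $g$. The tangent at $p$ takes the value $V_jx_p+\frac{\beta_p}2(L_j^2-x_p^2)$ at $j\in\{0,1\}$. ∎

*Proof of Corollary 5.3.* Apply $(\star)$ to $(L,V)$ and $(\bar L,V')$ with $0<V'\le V$:

$$(1-p)\mathcal R_{\mathcal M}(L,V)+p\,\mathcal R_{\mathcal M}(\bar L,V')\ge(1-p)V\sqrt p\,\bar L .$$

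Let $V'\to0$, divide by $1-p$, and let $p\to1$. For the second claim, take $\bar L=\sqrt mL$. ∎

*Proof of Corollary 5.4.* Let $P$ denote the displayed maximum. The ratio $\mathbb E_\pi V\sqrt{\mathbb E_\pi L^2}/\mathbb E_\pi[LV]$ is unchanged by rescaling $L$ or $V$, so we compute it with $L_-=V_-=1$. Theorem 5.1(b), applied to the opposed corners $(1,K)$ and $(\Lambda,1)$, gives the lower bound $P$.

For the upper bound, we check that $R=P\cdot LV$ obeys the law. First let $\pi$ be supported on any other pair of corners. If the two share a noise level, the ratio is $1\le P$. Otherwise $\mathbb E[LV]\ge\mathbb EL\,\mathbb EV$, so the ratio is at most $\sqrt{\mathbb EL^2}/\mathbb EL$. The prior on $(1,K)$ and $(\Lambda,1)$ with the same law of $L$ has $\mathbb E[LV]\le\mathbb EL\,\mathbb EV$, so this quantity is at most $P$. By Lemma 4.2, $(\star)$ holds for all priors on the four corners.

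Now take any two-point prior on $\mathcal K$. Replace each atom $(L,V)$ by independent random endpoints $L',V'$ with $\mathbb EL'^2=L^2$ and $\mathbb EV'=V$. This preserves the right side of $(\star)$ and does not increase the left side, because $\mathbb E[L'V']\le LV$. Thus $R$ obeys the law on $\mathcal K$, and Theorem 5.1(a) applies.

Finally, $\mathbb EV\le\mathbb E[LV]$ gives $P\le\Lambda$. The inequalities $(\mathbb EV)^2\le K\,\mathbb E[LV]$ and $\mathbb EL^2\le\Lambda\,\mathbb E[LV]$ give $P\le\sqrt{\Lambda K}$. Choosing $p=K/(K+\Lambda)$ gives

$$P\ge\frac\Lambda2\sqrt{\frac K{K+\Lambda}}\ge\sqrt{\Lambda\min(\Lambda,K)/8}.\qquad∎$$

## C Missing Proofs in Section 6

### C.1 Proof of Theorem 6.1

**Upper bounds.** Let $a_t=\hat L^2$ in part (a) and $a_t=Q_t$ in part (c). Then

$$\nabla f_t(u_t)=\Big(\tfrac12\big(a_t-\|h_t\|^2\big),\ h_t\Big),$$

whose norm is bounded independently of $T$. For $u=(\beta,\psi)$, the expression in Lemma 3.1 equals

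$$\langle\nabla f_t(u_t),u_t-u\rangle+\frac{\beta_t}2(Q_t-a_t)+\frac{\beta a_t}2+\Big[\langle h_t,\psi-w_t^*\rangle-\frac\beta2\|h_t\|^2\Big].$$

The bracket is at most $\|\psi-w_t^*\|^2/(2\beta)$. If $u\in\mathcal U$, then (3) bounds the sum of the first term by $O(\sqrt T)$, uniformly over environments of the given type.

For (a), take $\beta=V/\hat L$, which is feasible for large $T$. Since $\beta_t\le B$ and $Q_t\le L^2$, the profile is at most (2). For (c), the second term vanishes, and $\beta=V/L$ gives a profile of at most $LV$. Lemma 3.3 gives equality in (c).

**Lower bounds.** Let $\mathcal M$ be as in (b). Take $0<V'\le B\hat L$ such that $(\hat L,V')$ is opposed to $(L,V)$. Apply $(\star)$ with weight $p$ on $(L,V)$:

$$(1-p)\hat LV'+p\,\mathcal R_{\mathcal M}(L,V)\ge\big((1-p)V'+pV\big)\sqrt{(1-p)\hat L^2+pL^2}.$$

Subtract $(1-p)\hat LV'$, divide by $p$, and let $p\to0$. This gives

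$$\mathcal R_{\mathcal M}(L,V)\ge\hat LV+\frac{V'}{2\hat L}(L^2-\hat L^2).$$

If $L\le\hat L$, let $V'\to0$. If $L\ge\hat L$, take $V'=B\hat L$. This proves (b).

By its upper bound and Lemma 3.3, update (1) satisfies the hypothesis of (b). Equality in (a) follows. ∎

### C.2 Proof of Theorem 6.2

Let $\lambda=\bar L/(2\sqrt m)$ and $\omega(r)=\frac\lambda2r+\frac\lambda2(r-V)_+$. The first environment repeats one task, with $z$ uniform on $\{\pm e_1,\dots,\pm e_d\}$ and

$$\ell(w,z)=\tfrac{\bar L}2\langle z,w\rangle+\omega(\|w\|).$$

It has type $(\bar L,0)$. Its excess risk at $w$ is $\omega(\|w\|)\ge\frac\lambda2\min\{\|w\|,V\}$.

With probability at least $1-m^2/d$, a sample uses $m$ distinct coordinates. Its empirical risk is then $\langle\vartheta,w\rangle+\omega(\|w\|)$ for some $\vartheta$ with $\|\vartheta\|=\lambda$.

The second environment draws a sample conditioned on distinct coordinates and presents that empirical risk as a deterministic loss. This loss is $(\bar L/\sqrt m)$-Lipschitz and is at least $-\frac\lambda2\min\{\|w\|,V\}$. It attains its minimum $-\lambda V/2$ at $-V\vartheta/\lambda$. The environment therefore has type $(\bar L/\sqrt m,V)$, and its excess risk at $w$ is at least $\frac\lambda2\big(V-\min\{\|w\|,V\}\big)$.

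Couple the two runs so that all $T$ empirical risks agree with probability at least $1-Tm^2/d$. On this event the deployed models agree, and their two excess risks sum to at least $\lambda V/2=\bar LV/(4\sqrt m)$. Take suprema over the two types, and let $d\to\infty$ and then $T\to\infty$. ∎

## D Limitations

The exact constants concern constant-step SGD on convex Lipschitz losses. We do not determine the exact frontier for pairs that are not opposed, or when deployed models are visible. The remaining gaps are at most the factors $1.1$ and $3$ in Theorem 5.1.

Each hard environment uses finitely many coordinates, but their number grows with $T$, and their location may depend on the meta learner. The hard losses are nonsmooth and lack quadratic growth. The frontier in a fixed dimension, or under the smoothness and growth assumptions of [1], remains open.

Our results concern the limiting trade-off. With $\gamma=\frac12(N/T)^{2/3}$, the remainder in Theorem 5.1(a) is $O((N/T)^{1/3})$, and we do not claim that this rate is optimal.
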